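# The Exact Rate–Risk Tradeoff of Prediction-Only Distillation in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student that can only query a trained teacher is generally worse off than one that holds the teacher's training data. We determine how much worse, as a function of the number of bits that the teacher releases, optimizing over *all* teachers and *all* students. For linear regression with $p$ features and a Gaussian prior, one procedure is optimal at every budget, up to $O(p\log p)$ bits at bounded signal-to-noise ratio. It releases the ridge predictor and spends the remaining bits describing synthetic covariates on which to distill it. For Gaussian covariates under proportional asymptotics, we compute the optimal risk at $bp^2$ bits for every $b>0$, as a variational problem involving a spherical integral. This curve joins fresh-$X$ distillation to same-$X$ distillation. When the teacher has many more samples than features, every $p^2/4$ bits halve the gap between the two. The same law governs the repair of a mistuned teacher and the aggregation of many teachers. All lower bounds rest on a lemma that replaces an arbitrary student by a linear one, at a cost of $O(p)$ bits and with no loss in risk.

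## 1 Introduction

In knowledge distillation, a student learns from the outputs of a teacher (Hinton et al., 2015). Often these outputs are all that remains of the teacher's training set, because the data have been deleted or cannot be shared. Dang, Patil and Rinaldo (2026b) call this the *prediction-only* regime. They show that a ridge teacher can almost always be improved by mixing it with a student distilled on fresh covariates, with the weight tuned on a labeled calibration sample. They also observe that this *fresh-$X$* procedure can fall short of *same-$X$* distillation, which reuses the training sample, however many fresh covariates are drawn.

These two settings are the ends of a scale. A linear predictor consists of $p$ numbers, and the sufficient statistic of its training set consists of about $p^2/2$. Large networks, ensembles, replay buffers, sketches and distilled datasets can lie anywhere in between. Comparing particular procedures cannot show whether a shortfall is due to the procedure or to missing information. We therefore ask:

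> What is the smallest risk that any student can attain, if all it receives of the teacher's training data is a model of $B$ bits?

The obstacle is that a student with partial knowledge of the training design faces a mixture of Gaussians with unknown covariance. Its Bayes rule is nonlinear, and the teacher is free to choose the mixture. We show that this nonlinearity is worth only $O(p)$ bits. This lets us settle three questions:

1. What should the teacher release, and how should the student use it?
2. What is the optimal risk at each budget?
3. How quickly does prediction-only access approach access to the data?

The results are organized as follows.

- **Optimal schemes and exact risk (Section 3).** Distilling the ridge teacher on designed covariates is optimal among all schemes. This holds in finite samples, without distributional assumptions on the covariates beyond a norm bound (Theorem 2). For Gaussian covariates we obtain the limiting risk at every quadratic budget (Theorem 3). It is also the minimax risk over deterministic signals (Corollary 4).
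- **The halving law (Section 4).** For an underparameterized teacher, the gap to the same-$X$ risk decays as $2^{-4B/p^2}$. For an overparameterized teacher it decays at a faster explicit rate (Theorem 5). The first law also governs the repair of a mistuned teacher without labels (Theorem 6).
- **Many teachers (Section 5).** We find exactly how many training samples a $B$-bit teacher is worth when many teachers are aggregated (Theorem 7).

## 2 Related work

**Distillation in regression.** Dang et al. (2026a, 2026b) analyze optimal scalar mixing in the same-$X$ and fresh-$X$ settings. Lecoiu et al. (2026) prove that repeated same-$X$ distillation is optimal among spectral shrinkage estimators under spiked covariances. Wu et al. (2026) derive scaling laws for random feature teachers and students. These results concern specified families of procedures. The scheme that we prove optimal is a form of dataset distillation (Wang et al., 2018).

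**Memory and communication.** Duchi et al. (2014) bound the communication needed for distributed regression. Quadratic memory barriers for streaming regression are due to Sharan et al. (2019) and Dagan et al. (2019). OpenAI (2026a) shows that a learner with $O(p^2)$ bits needs $\Omega(p\log(1/\epsilon))$ noiseless samples to reach accuracy $\epsilon$. The preprint arXiv:2612.50215 studies the storage needed to preserve past regression tasks. Our problem is a single noisy handoff, for which we determine the limiting risk itself. To our knowledge, no such formula was known at any positive, finite value of $B/p^2$.

**Exact asymptotics for particular protocols.** Dobriban and Sheng (2020) compute the efficiency lost by optimally weighted averaging of ridge estimators. Manoel et al. (2017) characterize streaming procedures that retain only coordinatewise marginals. At the other extreme, sending the full sufficient statistic loses nothing (see, e.g., Alsulaimawi, 2026). Theorem 7 gives the optimal tradeoff between these extremes when there are many teachers.

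**Techniques.** Lemma 1 combines the projection of a nonlinearity onto linear functions of a Gaussian input (Bussgang, 1952) with Maurey's sampling argument (Pisier, 1981). Its samples are posterior replicas, which OpenAI (2026b) uses for a different bound on finite messages. The Lagrangian treatment of rate–distortion problems is classical (Berger, 1971). Bounding risk through the Fisher information of messages follows Barnes et al. (2020).

## 3 Distillation under a bit budget

### 3.1 Setup and preliminaries

Let $\beta\sim\mathcal N(0,\Gamma)$ in $\mathbb R^p$, with $\Gamma\succ0$. The teacher holds $\mathcal D_t=(X_t,y_t)$, with $n_t$ rows. The student holds a labeled sample $\mathcal D_s=(X_s,y_s)$, with $n_s$ rows. The labels are
$$y_t=X_t\beta+\varepsilon_t,\qquad y_s=X_s\beta+\varepsilon_s.$$
The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\beta,X_t,X_s,\varepsilon_t,\varepsilon_s$ are independent. The risk of a predictor $f$ is $\mathbb E(y_0-f(x_0))^2$, where $(x_0,y_0)$ is a new observation with $\mathbb E x_0x_0^\top=\Sigma$. Both parties know all these distributions. Information is measured in bits, $\log$ has base 2, and $\overline{\operatorname{tr}}=\operatorname{tr}/p$.

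A *scheme with budget $B$* has three parts:

- The parties share a random seed $\omega$, independent of everything else.
- The teacher maps $(\mathcal D_t,\omega)$ to a word in a prefix-free code, which may depend on $\omega$. The expected length is at most $B$.
- The student maps $M=(\text{word},\omega)$ and $\mathcal D_s$ to an arbitrary predictor.

Let $R^\star(B)$ be the infimum of the risk over all such schemes. There is no restriction on computation.

The seed can contain any number of fresh unlabeled covariates from any distribution. The word can be the weights of a model of any architecture, which the student may then query freely. It can also be the answers of a model of unlimited size to queries drawn from the seed.

Given $\mathcal D_t$, the law of $\beta$ is $\mathcal N(m,C)$, where
$$C=(\Gamma^{-1}+X_t^\top X_t/\sigma^2)^{-1},\qquad m=CX_t^\top y_t/\sigma^2.$$
Thus $m$ is the optimally tuned generalized ridge teacher, and $C$ does not depend on the labels.

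### 3.2 Optimality of distillation on designed covariates

Let $N$ be a randomized description of $C$, and put $\bar C=\mathbb E[C\mid N]$. Choose $p$ synthetic covariates $\tilde X$ with $\tilde X^\top\tilde X=\sigma^2\bar C^{-1}$. The *designed-$X$ student* pseudo-labels them with the teacher and fits least squares:
$$\hat\beta=\arg\min_u\big\{\|y_s-X_su\|^2+\|\tilde Xm-\tilde Xu\|^2\big\}.\tag{1}$$
If $N=C$, this is ridge regression on the pooled data. The best risk of (1) over descriptions carrying $B$ bits of information is
$$D(B)=\sigma^2+\inf_{N:\,I(C;N)\le B}\ \mathbb E\operatorname{tr}\big[\Sigma(\bar C^{-1}+X_s^\top X_s/\sigma^2)^{-1}\big],\tag{2}$$
where $(C,N)$ is independent of $X_s$.

The following lemma lets us compare (1) with every other student. A superscript $\circ$ denotes centering.

**Lemma 1 (Linearization).** *Let $(\zeta,z)$ be jointly Gaussian. Suppose that $z$ has the law of $z'+\eta$, where $z'$ is Gaussian, $\eta\sim\mathcal N(0,Q)$ is independent of $z'$, $Q\succ0$, and $\operatorname{Cov}(z)\preceq kQ$ for an integer $k$. For any $F$ with $\mathbb E\|F(z)\|^2<\infty$, define*
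$$J_F(u)=\mathbb E[F(u+\eta)\eta^\top]Q^{-1},\qquad \hat A=\frac1k\sum_{j=1}^kJ_F(z_j'),$$
*where the $z'_j$ are i.i.d. copies of $z'$, independent of $(\zeta,z)$. Then, for every $\Sigma\succeq0$,*
$$\mathbb E\|\zeta^\circ-\hat Az^\circ\|_\Sigma^2\le\mathbb E\|\zeta-F(z)\|_\Sigma^2.$$

The map $J_F$ depends only on $F$ and $Q$. Hence $k$ sampled vectors contain everything that the linear rule $\hat A$ needs to know about the Gaussian law.

Write $\Lambda_s=\|X_s\Gamma X_s^\top\|_{\rm op}/\sigma^2$ and $r^2=p\|\Gamma^{1/2}\Sigma\Gamma^{1/2}\|_{\rm op}$.

**Theorem 2 (Designed-$X$ distillation is optimal).** *Let $X_t$ and $X_s$ have arbitrary distributions, and let $B\ge0$.*

*(a) If $\Lambda_s\le\Lambda$ almost surely for a constant $\Lambda>0$, then*
$$R^\star(B)\ge D\big(B+(\Lambda+2)\,p\log(1+2\Lambda)\big).$$

*(b) For $\delta\in(0,1]$, the student (1) with a rounded teacher gives*
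$$R^\star\big(B+\log(B+1)+p\log(8/\delta)+6\big)\le D(B)+\tfrac14r^2\delta^2\,\mathbb E(1+\Lambda_s)^2.$$

The training, student and test covariances need not agree or commute. Part (a) uses only $I(\mathcal D_t;M)\le B$, so it also applies to real-valued releases with bounded information.

### 3.3 Proportional asymptotics

**Assumption A.** The rows of $X_t$ and $X_s$ are i.i.d. $\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma\succ0$, and $\Gamma=r^2\Sigma^{-1}/p$. The constants $r,\sigma>0$ are fixed. As $p\to\infty$, we have $p/n_t\to\gamma_t$, $p/n_s\to\gamma_s$ and $B/p^2\to b$, with all three limits in $(0,\infty)$.

**Key quantities and notation.** Let $\lambda^\star=\gamma_t\sigma^2/r^2$ and $s_\pm=(1\pm\sqrt{\gamma_t})^2$. Let $\mu$ be the law of $\gamma_t\sigma^2/(x+\lambda^\star)$ when $x$ has the Marchenko–Pastur law of ratio $\gamma_t$. Its mean $v_t$ is the excess risk of the ridge teacher.

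For a compactly supported law $\pi$ on $[0,\infty)$, let $\mathcal R(\pi)$ be the unique positive solution of
$$R=\sigma^2+\int\frac{\gamma_sR\,x}{\gamma_sR+x}\,d\pi(x).\tag{3}$$
Set $R_{\rm fresh}=\mathcal R(\delta_{v_t})$ and $R_{\rm same}=\mathcal R(\mu)$. The first is the limiting risk of (1) with constant $N$. In that case the second term of (1) is a multiple of the population distillation loss on in-distribution fresh covariates. The second is the limiting risk with $N=C$. They can be far apart: if $\gamma_t=\gamma_s=2$ and $\sigma\to0$, then $R_{\rm fresh}\to r^2/4$ and $R_{\rm same}\to0$.

Let $A_p,C_p$ be symmetric matrices with uniformly bounded norms, whose spectral laws converge to $\pi_0,\pi_1$. Guionnet and Zeitouni (2002) prove that the Harish-Chandra–Itzykson–Zuber limit
$$\mathcal H(\pi_0,\pi_1)=\lim_{p\to\infty}\frac2{p^2}\ln\int_{O(p)}\exp\Big(\frac p2\operatorname{tr}(A_pUC_pU^\top)\Big)\,dU\tag{4}$$
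exists and depends only on $(\pi_0,\pi_1)$. We use only this fact. For laws with finite logarithmic energy, the limit has the explicit form (Matytsin, 1994; Guionnet, 2004)
$$\frac12\sum_{i=0,1}\Big[\int x^2d\pi_i-\iint\ln|x-y|\,d\pi_i\,d\pi_i\Big]-\frac34-\frac12\inf\int_0^1\!\!\int\Big(u^2\rho+\frac{\pi^2}3\rho^3\Big)dx\,dt,$$
where the infimum is over flows $\partial_t\rho+\partial_x(\rho u)=0$ from $\pi_0$ to $\pi_1$.

Let $\mathcal V$ be the set of laws $\nu$ on $[0,1]$ with $\gamma_s\int\xi^2d\nu\le r^2/(r^2+\sigma^2)$. For $\nu\in\mathcal V$ and $\tau>0$, put
$$w_\nu=\Big(1-\gamma_s\int\xi^2d\nu\Big)^{-1},\qquad \nu_\tau=\text{law of }-w_\nu(1-\xi)^2/\tau\ \text{ for }\xi\sim\nu.$$

**Theorem 3 (Exact rate–risk curve).** *Under Assumption A,*
$$R^\star(B)\longrightarrow\mathsf R(b):=\sup_{\tau>0}\ \min_{\nu\in\mathcal V}\big\{\sigma^2w_\nu-\tau\,\mathcal H(\nu_\tau,\mu)-\tau b\ln4\big\}.\tag{5}$$
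*The limit is attained by designed-$X$ students. The function $\mathsf R$ is convex and nonincreasing, with $\mathsf R(0+)=R_{\rm fresh}$ and $\mathsf R(\infty)=R_{\rm same}$.*

The law $\nu$ generalizes the scalar mixing weight. It is the spectrum of a matrix $\Xi$ that sets, direction by direction, how much weight goes to the student's labels. The term $\mathcal H$ accounts for the benefit and the bit cost of aligning $\Xi$ with the directions in which the teacher is uncertain.

The prior can be removed from the statement.

**Corollary 4 (Deterministic signals).** *The limit (5) also holds when the risk and the expected length are replaced by their suprema over $\{\beta:\beta^\top\Sigma\beta\le r^2\}$.*

## 4 The halving law

We now give closed-form estimates that hold at every budget. For $\gamma_t<1$, let $q=(1-\sqrt{\gamma_t})^{-2}$, which tends to 1 as $\gamma_t\to0$.

### 4.1 Closing the gap to same-$X$ distillation

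Let $\Delta(b)=(\mathsf R(b)-R_{\rm same})/(R_{\rm fresh}-R_{\rm same})$ be the fraction of the gap that remains.

**Theorem 5 (Halving law).** *Suppose Assumption A holds.*

*(a) If $\gamma_t<1$, then $q^{-12}\le2^{4b}\Delta(b)\le q^{12}$. In particular, as $\gamma_t\to0$,*
$$\Delta(b)=2^{-4b}\big(1+O(\sqrt{\gamma_t})\big),$$
*uniformly in $b$, $\gamma_s$, $r$ and $\sigma$.*

*(b) If $\gamma_t>1$, let $\chi=1-(1-1/\gamma_t)^2$. Then $K^{-1}\le2^{4b/\chi}\Delta(b)\le K$ for a constant $K$ that does not depend on $b$.*

In both cases $\mathsf R$ is strictly decreasing, and no finite multiple of $p^2$ bits fully replaces the training data.

### 4.2 Repairing a mistuned teacher

The same argument applies to the isotropic comparison of Dang et al. (2026b, Section 7.2). Take $\Sigma=I_p$ and a fixed teacher
$$\beta_\lambda=(X_t^\top X_t+n_t\lambda I)^{-1}X_t^\top y_t,\qquad\lambda>0.$$
The student has no labels. It has unlimited queries to the teacher, unlimited fresh covariates, and a word of expected length at most $B$ computed from $(X_t,\omega)$ alone. Let $G^\star(B)$ be its least risk minus that of optimally tuned ridge regression on $\mathcal D_t$.

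**Theorem 6 (Cost of retuning).** *Under Assumption A with $\Sigma=I_p$ and $\gamma_t<1$, every limit point of $G^\star(B)$ is within a factor $q^7$ of*
$$\frac{\gamma_tr^2(\lambda-\lambda^\star)^2}{(1+\lambda)^2(1+\lambda^\star)^3}\;2^{-4b}.$$

So in this model the shortfall of fresh-$X$ mixing is shared by every prediction-only student. Removing it requires $B/p^2\to\infty$.

## 5 Many teachers

Suppose that $L$ teachers hold independent samples of size $n_t$ for the same $\beta$. Each releases a word of expected length at most $B$, and the student has no labels. Let $E^\star_{p,L}$ be the least risk minus $\sigma^2$. With access to all the data, this would be about $\sigma^2p/(Ln_t)$ for large $L$.

Fix any $a_+>(s_++\lambda^\star)/(\gamma_t\sigma^2)$. For a law $\nu$ on $[0,a_+]$, let $\hat\nu_\tau$ be the law of $-a^2/\tau$ for $a\sim\nu$. Define
$$\mathsf F(b)=\sigma^2\sup_{\tau>0}\min_\nu\Big\{\int x^{-1}d\mu-2\int a\,d\nu-\tau\mathcal H(\hat\nu_\tau,\mu)-\tau b\ln4\Big\}.$$

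**Theorem 7 (Effective sample size).** *Under Assumption A,*
$$\lim_{L\to\infty}\ \limsup_{p\to\infty}\ \Big|\,L\,E^\star_{p,L}-\frac{\sigma^2p}{n_t-p\,\mathsf F(b)}\Big|=0.$$
*If $\gamma_t<1$, then*
$$\frac{1-\gamma_t}{s_++\lambda^\star}\,2^{-4b}\le\mathsf F(b)\le\frac{1}{s_-+\lambda^\star}\,2^{-4b}.$$

The best $B$-bit teacher therefore forgets $p\,\mathsf F(b)$ of its training samples. For small $\gamma_t$ this number is close to $p\,2^{-4B/p^2}$.

## 6 Discussion

**Other constraints.** The lower bounds also hold when $B$ limits the length of every word. In particular, a one-pass learner with $B$ bits of memory has limiting risk at least $\mathsf R(b)$, for every division of its stream into $n_t$ and $n_s$ samples. Our matching upper bounds use expected length, and their codes are not computationally efficient.

**Limitations.** We do not have a closed form for the minimizer in (5). The proofs use Gaussian noise with $\sigma>0$ and a Gaussian posterior, so they do not cover logistic regression or sparse priors. They also leave open the exact risk for a fixed number $L\ge2$ of teachers and for chains of several handoffs.

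## References

- Alsulaimawi (2026). One-shot federated ridge regression: exact recovery via sufficient statistic aggregation. arXiv:2601.08216.
- Barnes, Han and Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Berger (1971). *Rate Distortion Theory*.
- Bussgang (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report.
- Dagan, Kur and Shamir (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Dang, Patil and Rinaldo (2026a). Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.
- Dang, Patil and Rinaldo (2026b). Prediction-only distillation in linear and logistic regression. arXiv:2607.15450.
- Dobriban and Sheng (2020). WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR*.
- Duchi, Jordan, Wainwright and Zhang (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.
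- Guionnet (2004). First order asymptotics of matrix integrals. *Comm. Math. Phys.*
- Guionnet and Zeitouni (2002). Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* Addendum, 2004.
- Hinton, Vinyals and Dean (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.
- *Information required to preserve past learning*. arXiv:2612.50215.
- Lecoiu, Mukherjee and Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Li and El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Manoel, Krzakala, Tramel and Zdeborová (2017). Streaming Bayesian inference. arXiv:1706.00705.
- Matytsin (1994). On the large-$N$ limit of the Itzykson–Zuber integral. *Nucl. Phys. B*.
- OpenAI (2026a). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
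- OpenAI (2026b). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Rubio and Mestre (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*
- Sharan, Sidford and Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*.
- Szarek (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.*
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Tu, Boczar, Simchowitz, Soltanolkotabi and Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Wang, Zhu, Torralba and Efros (2018). Dataset distillation. arXiv:1811.10959.
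- Wu, Chen, Misiakiewicz and Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.

---

# Supplement

## A Notation and cited results

Under Assumption A we change basis so that $\Sigma=I/p$ and $\Gamma=r^2I$. The design entries are then i.i.d. $\mathcal N(0,1/p)$. We also write $\gamma_t,\gamma_s$ for the finite-sample ratios, which changes only $o(1)$ terms. With $S=\gamma_tX_t^\top X_t$,
$$C=\gamma_t\sigma^2(S+\lambda^\star I)^{-1}\preceq r^2I.$$
This matrix is orthogonally invariant, and its spectral law converges to $\mu$. For a matrix $P$, $\mathcal R(P)$ means $\mathcal R$ of its spectral law. Constants $K$ do not depend on $p$ or $b$ and may change from line to line.

Besides (4), we use the following results.

**(F1)** (Li and El Gamal, 2018.) If $I(U;V)=I<\infty$, the pair can be realized as $V=g(U,\omega)$, with $\omega$ independent of $U$ and $H(V\mid\omega)\le I+\log(I+1)+4$. Thus $V$ can be sent with expected length at most $I+\log(I+1)+5$.

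**(F2)** (Rubio and Mestre, 2011.) Let $\hat P$ be the sample covariance of $n$ draws from $\mathcal N(0,P)$, with $\|P\|_{\rm op}$ bounded and $p/n\to\gamma$. For $\lambda>0$, let $\kappa>0$ solve $\kappa=\lambda+\gamma\kappa\,\overline{\operatorname{tr}}[P(P+\kappa)^{-1}]$. Then, almost surely,
$$\lambda\,\overline{\operatorname{tr}}[P(\hat P+\lambda)^{-1}]-\kappa\,\overline{\operatorname{tr}}[P(P+\kappa)^{-1}]\to0.$$

**(F3)** (Shannon's bounds, see Berger, 1971; Stam, 1959.) For a random vector $V\in\mathbb R^d$, the infimum of $\mathbb E\|V-\hat V\|^2$ subject to $I(V;\hat V)\le B$ is at most $2^{-2B/d}\,\mathbb E\|V\|^2$. If $V$ has a $C^1$ density $f$, it is at least $2^{-2B/d}d^2/\mathbb E\|\nabla\ln f(V)\|^2$.

**(F4)** (Talagrand, 1996.) If $P_0=\mathcal N(0,vI)$, then $W_2^2(P,P_0)\le2v\,\mathrm{KL}(P\|P_0)$, with the divergence in nats.

**(F5)** (Tu et al., 2016; Szarek, 1998.) For $Z,\hat Z\in\mathbb R^{n\times p}$ with $n\le p$,
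$$\min_{O\in O(n)}\|Z-O\hat Z\|_F^2\le2\|Z^\top Z-\hat Z^\top\hat Z\|_F^2/\sigma_n(Z)^2.$$
For $\epsilon\le1$, the group $O(n)$ has an $\epsilon$-net in operator norm of size at most $(K/\epsilon)^{n(n-1)/2}$.

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Multiplying $\zeta$ and $F$ by $\Sigma^{1/2}$, we may take $\Sigma=I$. Write
$$F(z)=a+Az^\circ+F_2(z),$$
where each coordinate of $F_2$ is orthogonal in $L^2$ to all affine functions of $z$. Since $\mathbb E[\zeta\mid z]$ is affine, $F_2(z)$ is also orthogonal to $\zeta$. Hence
$$\mathbb E\|\zeta-F(z)\|^2\ge\mathbb E\|\zeta^\circ-Az^\circ\|^2+\mathbb E\|F_2(z)\|^2.\tag{6}$$

We have $J_F=A+J_{F_2}$. Because $\mathbb E[\eta\mid z'+\eta]$ is affine in $z'+\eta$, we also have $\mathbb EJ_{F_2}(z')=0$. So $\hat A-A$ is an average of $k$ independent centered matrices, independent of $(\zeta,z)$. Therefore
$$\begin{aligned}\mathbb E\|\zeta^\circ-\hat Az^\circ\|^2-\mathbb E\|\zeta^\circ-Az^\circ\|^2&=\frac1k\,\mathbb E\operatorname{tr}\big[J_{F_2}(z')\operatorname{Cov}(z)J_{F_2}(z')^\top\big]\\&\le\mathbb E\|J_{F_2}(z')Q^{1/2}\|_F^2.\end{aligned}$$
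The entries of $J_{F_2}(u)Q^{1/2}$ are the coefficients of $F_2(u+\eta)$ along the coordinates of $Q^{-1/2}\eta$, which are orthonormal in $L^2$. By Bessel's inequality, the last expression is at most $\mathbb E\|F_2(z)\|^2$. Combine this with (6). ∎

### B.2 Proof of Theorem 2

For a $p\times n_s$ matrix $A$, let
$$\ell(A,C)=\operatorname{tr}\Sigma\big[(I-AX_s)C(I-AX_s)^\top+\sigma^2AA^\top\big].$$
This is affine in $C$. Its minimum over $A$ is $\operatorname{tr}[\Sigma(C^{-1}+X_s^\top X_s/\sigma^2)^{-1}]$, attained at $A(C)=(\sigma^2C^{-1}+X_s^\top X_s)^{-1}X_s^\top$.

**(a)** Fix a scheme. The code is prefix-free and $\omega$ is independent of the data, so $I(\mathcal D_t;M)\le B$. The best student predicts $x_0^\top F(y_s)$, where $F(y)=\mathbb E[\beta\mid M,X_s,y_s=y]$. Its risk is $\sigma^2+\mathbb E\|\beta-F(y_s)\|_\Sigma^2$.

Let $k=\lceil2(1+\Lambda)\rceil$. Given $\mathcal D_t$, and independently of everything else, draw $\beta_1',\dots,\beta_k'$ i.i.d. from $\mathcal N(m,C+\Gamma/(2\Lambda))$. Set $N=(M,\beta_1',\dots,\beta_k')$.

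Each $\beta'_j$ is a posterior draw, whose marginal law is $\mathcal N(0,\Gamma)$, plus independent $\mathcal N(0,\Gamma/(2\Lambda))$ noise. Data processing gives $I(\mathcal D_t;\beta_j')\le\frac p2\log(1+2\Lambda)$. The components of $N$ are conditionally independent given $\mathcal D_t$, so
$$I(C;N)\le I(\mathcal D_t;N)\le B+(\Lambda+2)\,p\log(1+2\Lambda).$$

Condition on $(\mathcal D_t,M,X_s)$, and apply Lemma 1 with
$$\zeta=\beta,\qquad z=y_s,\qquad z_j'=X_s\beta_j',\qquad Q=\sigma^2I-\frac{X_s\Gamma X_s^\top}{2\Lambda}\succeq\frac{\sigma^2}2I.$$
Its hypotheses hold because
$$\operatorname{Cov}(z)=\sigma^2I+X_sCX_s^\top\preceq(1+\Lambda)\sigma^2I\preceq kQ.$$
We obtain $\mathbb E\|\beta-F(y_s)\|_\Sigma^2\ge\mathbb E\,\ell(\hat A,C)$.

The matrix $\hat A$ is a function of $(N,X_s)$, and $\mathbb E[C\mid N,X_s]=\bar C$. Hence
$$\mathbb E\,\ell(\hat A,C)=\mathbb E\,\ell(\hat A,\bar C)\ge\mathbb E\min_A\ell(A,\bar C),$$
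which proves (a).

**(b)** Let $N$ be feasible in (2). Then $I(C;\bar C)\le B$ and $\mathbb E[C\mid\bar C]=\bar C$. The teacher sends $\bar C$ using (F1).

It also sends $\tilde m$, obtained by rounding each coordinate of $\Gamma^{-1/2}m$ to $\delta\mathbb Z$. These coordinates have second moment at most 1. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Taking $v=(1/\delta+1/2)^2$ shows that $p\log(8/\delta)+1$ bits suffice on average.

The student (1) is $\hat\beta=\tilde m+A(y_s-X_s\tilde m)$ with $A=A(\bar C)$. Given $(\mathcal D_t,\omega,X_s)$, its excess risk is
$$\ell(A,C)+\|(I-AX_s)(m-\tilde m)\|_\Sigma^2.$$
The first term has mean $\mathbb E\,\ell(A(\bar C),\bar C)$, the objective in (2). Since $\bar C\preceq\Gamma$, we have $\|\Gamma^{-1/2}AX_s\Gamma^{1/2}\|_{\rm op}\le\Lambda_s$. So the second term is at most $r^2\delta^2(1+\Lambda_s)^2/4$. ∎

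### B.3 A rate–distortion formula for invariant matrices

**Lemma 8.** *Let $\mathcal W$ be a nonempty, weakly closed set of laws on a compact interval, which contains every law on that interval that is stochastically smaller than one of its members. Let $\psi(\nu)$ and $\phi_\nu(x)$ be jointly continuous. For symmetric $A$ with spectral law $\nu\in\mathcal W$, put*
$$d(C,A)=\psi(\nu)+\overline{\operatorname{tr}}[\phi_\nu(A)C].$$
*Let $\pi_{\nu,\tau}$ be the image of $\nu$ under $-\phi_\nu/\tau$. Under Assumption A,*
$$\inf_{I(C;A)\le B}\mathbb E\,d(C,A)\longrightarrow\sup_{\tau>0}\min_{\nu\in\mathcal W}\{\psi(\nu)-\tau\mathcal H(\pi_{\nu,\tau},\mu)-\tau b\ln4\}.$$

*Proof.* Fix $\tau>0$, and define
$$L_p(\tau)=\inf_A\Big\{\mathbb E\,d(C,A)+\frac{\tau\ln4}{p^2}I(C;A)\Big\},$$
$$\Phi_p(C,A)=-\frac{2\tau}{p^2}\ln\int \exp\Big(-\frac{p^2}{2\tau}d(UCU^\top,A)\Big)dU.$$
The function $\Phi_p$ is uniformly bounded and depends only on the two spectral laws. If these tend to $\mu$ and $\nu$, then (4) gives $\Phi_p\to\Phi(\nu):=\psi(\nu)-\tau\mathcal H(\pi_{\nu,\tau},\mu)$.

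Every $\nu\in\mathcal W$ is a limit of spectral laws in $\mathcal W$, by taking lower quantiles. It follows that $\Phi$ is continuous. Compactness of $\mathcal W$ and bounded convergence then give $\mathbb E\min_A\Phi_p(C,A)\to\min\Phi$.

Given its eigenvalues, $C$ is uniform on its orbit. Also $I(C;A)\ge I(C;A\mid\text{eigenvalues})$. Apply the Gibbs variational principle conditionally on $A$ and the eigenvalues. This gives
$$L_p(\tau)\ge\mathbb E\min_A\Phi_p(C,A).$$

Conversely, choose deterministic $A_0$ whose spectral laws lie in $\mathcal W$ and tend to a minimizer of $\Phi$. Given $C$, draw $U$ with Haar density proportional to $\exp(-p^2d(UCU^\top,A_0)/(2\tau))$, and let $A=U^\top A_0U$. Then $I(C;A)$ is at most the mean divergence of this law from Haar measure. Hence $L_p(\tau)\le\mathbb E\,\Phi_p(C,A_0)$. We conclude that $L_p(\tau)\to\min\Phi$.

Mutual information is convex in the channel, so the constrained infimum is convex and nonincreasing in the budget. At budget $bp^2>0$, it therefore equals $\sup_{\tau>0}\{L_p(\tau)-\tau b\ln4\}$.

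The functions $L_p$ are concave, nondecreasing and uniformly bounded. Boundedness excludes large $\tau$ from the supremum. Monotonicity shows that excluding $\tau<\tau_0$ changes it by at most $\tau_0b\ln4$. Concavity gives uniform convergence on the remaining compact interval. Thus the suprema converge. The limit is convex, hence continuous, on $(0,\infty)$. By monotonicity, the conclusion holds for any $B$ with $B/p^2\to b$. ∎

### B.4 Proof of Theorem 3

Apply (F2) with $P=\bar C$ and $\lambda=\gamma_s\sigma^2$, so that $\kappa=\gamma_s\mathcal R(\bar C)$. Since (F2) holds along every deterministic sequence, bounded convergence gives
$$\sup_{0\prec\bar C\preceq r^2I}\Big|\sigma^2+\mathbb E_{X_s}\overline{\operatorname{tr}}(\bar C^{-1}+X_s^\top X_s/\sigma^2)^{-1}-\mathcal R(\bar C)\Big|\to0.$$
Hence
$$D(B)=\inf_{I(C;N)\le B}\mathbb E\,\mathcal R(\bar C)+o(1).\tag{7}$$

For this $\kappa$ and any symmetric $\Xi$, completing the square gives
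$$\sigma^2+\overline{\operatorname{tr}}[(I-\Xi)^2\bar C]+\kappa\,\overline{\operatorname{tr}}\,\Xi^2\ge\sigma^2+\kappa\,\overline{\operatorname{tr}}[\bar C(\bar C+\kappa)^{-1}]=\mathcal R(\bar C).$$
Equality holds at $\Xi=\bar C(\bar C+\kappa)^{-1}$. At that point,
$$1-\gamma_s\overline{\operatorname{tr}}\,\Xi^2\ge\sigma^2/\mathcal R(\bar C)\ge\sigma^2/(\sigma^2+r^2),$$
so the spectral law of $\Xi$ lies in $\mathcal V$. Rearranging,
$$\mathcal R(\bar C)=\min_\Xi d(\bar C,\Xi),\qquad d(C,\Xi)=\frac{\sigma^2+\overline{\operatorname{tr}}[(I-\Xi)^2C]}{1-\gamma_s\overline{\operatorname{tr}}\,\Xi^2},\tag{8}$$
where $\Xi$ ranges over symmetric matrices with spectral law in $\mathcal V$.

Since $d$ is affine in $C$, the infimum in (7) equals $\inf_{I(C;\Xi)\le B}\mathbb E\,d(C,\Xi)$. Indeed, given $N$ we take the minimizer in (8), and given $\Xi$ we take $N=\Xi$. Lemma 8 with $\psi=\sigma^2w_\nu$ and $\phi_\nu(\xi)=w_\nu(1-\xi)^2$ now gives $D(B)\to\mathsf R(b)$.

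For a large constant $\Lambda$, the event $\{\Lambda_s\le\Lambda\}$ has probability tending to one. Apply Theorem 2(a) conditionally on it. Conditioning changes $D$ by $o(1)$, because the trace in (2) is at most $r^2$. Apply Theorem 2(b) with $\delta=1/p$. Both budget corrections are $o(p^2)$, so $R^\star(B)\to\mathsf R(b)$. Convexity and monotonicity follow from (5).

For the endpoint $b\to0$, differentiate $C$ in $X_t$ and use $\|X_tC\|_{\rm op}\le\sigma r/2$. This shows that $X_t\mapsto C$ is $(r^3/\sigma)$-Lipschitz in Frobenius norm. By (F4), every feasible $N$ satisfies
$$\mathbb E\,\overline{\operatorname{tr}}(\bar C-\mathbb EC)^2\le KB/p^2.$$
By (8), $\mathcal R$ is Lipschitz in the normalized Frobenius norm. Since $\mathbb EC=(v_t+o(1))I$, we get $\mathsf R(0+)=R_{\rm fresh}$. The other endpoint is proved in Section C.2. ∎

### B.5 Proof of Corollary 4

*Upper bound.* Conjugate the channel $C\mapsto\bar C$ by a Haar rotation taken from the seed. This makes it equivariant, without changing its risk or increasing its information. The length of its codeword does not depend on $\beta$.

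At fixed $\beta$, the risk of (1) is a constant plus a nonnegative quadratic form in $\beta$. By equivariance, this form is a multiple of $\|\beta\|^2$. Its maximum over the ball therefore equals its mean under the prior. Rounding the coordinates of $m$ to $p^{-1}\mathbb Z\cap[-p,p]$ takes $O(p\log p)$ bits. It changes the risk by $o(1)$ uniformly on the ball, where $\mathbb E\|m\|^4=O(p^2)$.

*Lower bound.* Take a scheme with worst-case risk $R$. The prior with $(1-\epsilon)r^2$ in place of $r^2$ gives the ball probability tending to one. Replace the student by the Bayes rule for this prior conditioned on the ball. Its coefficient vector lies in the ball. Replace every word longer than $B/\epsilon$ by a flag, on which the student predicts zero.

Under the unconditioned prior, the new scheme has expected length at most $B+o(p^2)$ and risk at most $R+\epsilon r^2+o(1)$, by Markov's inequality. The optimal Bayes risk is homogeneous of degree one in $(r^2,\sigma^2)$. It is nondecreasing in $\sigma^2$, since the parties can add label noise. Theorem 3 thus gives $\liminf R\ge(1-\epsilon)\mathsf R(b)-\epsilon r^2$. Let $\epsilon\to0$. ∎

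## C Proofs in Section 4

### C.1 Preliminaries

Write $e(N)=\mathbb E\,\overline{\operatorname{tr}}(S-\mathbb E[S\mid N])^2$ and $e_p=\inf_{I(S;N)\le B}e(N)$. For constant $N$, we have $e(N)\to\gamma_t$.

**Lemma 9.** *Every limit point $e$ of $e_p$ satisfies $e\le\gamma_t2^{-4b}$. If $\gamma_t<1$, then $e\ge\gamma_t(1-\gamma_t)2^{-4b}$. If $\gamma_t>1$, then $K^{-1}\le2^{4b/\chi}e\le K$.*

*Proof.* Write $n=n_t$ and $S=Z^\top Z/n$, where $Z$ is standard Gaussian. The first claim is (F3) applied to $S-I$, in the space of symmetric matrices, of dimension $d=p(p+1)/2$.

If $\gamma_t<1$, the Wishart log-density has gradient $\frac12[(n-p-1)S^{-1}-nI]$. The expected first and second inverse spectral moments tend to $(1-\gamma_t)^{-1}$ and $(1-\gamma_t)^{-3}$. So the mean squared Frobenius norm of the gradient is
$$(1+o(1))\frac{n^2p\,\gamma_t}{4(1-\gamma_t)}.$$
The second claim follows from (F3).

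Let $\gamma_t>1$. The upper trapezoidal factor $Y$ in the QR decomposition of $Z$ has $d'=np-n(n-1)/2=(\chi/2+o(1))p^2$ free entries. It satisfies $S=Y^\top Y/n$ and $\mathbb E\|Y\|_F^2=np$. Describe $Y$ using (F3), and project the estimate onto the operator norm ball of radius $K\sqrt n$. The matrix $Y$ lies in this ball except with exponentially small probability. On the ball, $Y\mapsto Y^\top Y/n$ is $(2K/\sqrt n)$-Lipschitz. Hence $e\le K2^{-4b/\chi}$.

For the converse, fix $\epsilon\in(0,1]$ and suppose that $e(N)\le\epsilon^2$ along a subsequence. Take $N$ conditionally independent of $Z$ given $S$. Choose $\hat Z\in\mathbb R^{n\times p}$ so that $\hat Z^\top\hat Z/n$ is nearest to $\mathbb E[S\mid N]$. This at most doubles the distance to $S$.

With probability tending to one, $\sigma_n(Z)^2\ge n/K$. On this event, append to $N$ the net point $\hat O$ nearest to the optimal rotation in (F5), and estimate $Z$ by $\hat O\hat Z$. Otherwise append a flag and estimate $Z$ by zero. The mean squared error per entry is at most $K\epsilon^2$ for large $p$. The lower bound in (F3), applied to $Z$, gives
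$$\frac{np}2\log\frac1{K\epsilon^2}\le B+\frac{n(n-1)}2\log\frac K\epsilon+1.$$
Thus $d'\log(1/\epsilon)\le B+Kp^2$, and so $\epsilon^2\ge K^{-1}2^{-4b/\chi}$. ∎

Let $\mathcal S$ be the convex hull of the Marchenko–Pastur support. Let $S'$ be $S$ with its eigenvalues clipped to $\mathcal S$, so that $\mathbb E\,\overline{\operatorname{tr}}(S-S')^2\to0$. Let $T>0$ be continuous on $\mathcal S$, and let $h$ have a continuous nonvanishing derivative there. Define
$$W_{T,h}(N)=\min_{A=A(N)}\mathbb E\,\overline{\operatorname{tr}}\big[(A-h(S'))\,T(S')\,(A-h(S'))^\top\big].$$
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to $h$ and to its inverse gives, uniformly in $N$,
$$(\min_{\mathcal S}T)(\min_{\mathcal S}h'^2)\,e(N)-o(1)\le W_{T,h}(N)\le(\max_{\mathcal S}T)(\max_{\mathcal S}h'^2)\,e(N)+o(1).\tag{9}$$

Completing the square also shows that, for a random matrix $P\succ0$,
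$$\min_A\mathbb E\big[\operatorname{tr}(A-P^{-1})P(A-P^{-1})^\top\mid N\big]=\mathbb E[\operatorname{tr}P^{-1}\mid N]-\operatorname{tr}\big(\mathbb E[P\mid N]^{-1}\big).\tag{10}$$

Finally, if $\gamma_t<1$, then $1-\gamma_t\ge1/q$ and
$$1/q\le(x+t)/(1+t)\le q\qquad\text{for }x\in\mathcal S,\ t\ge0.\tag{11}$$

### C.2 Proof of Theorem 5

Since $\mathcal R$ is Lipschitz, we may form $C$ from $S'$ in the objective of (7), at cost $o(1)$. The constraint remains $I(S;N)\le B$. Put $\kappa=\gamma_sR_{\rm same}$, $f(x)=\kappa x/(x+\kappa)$, and
$$G=\overline{\operatorname{tr}}f(\bar C)-\int f\,d\mu.$$

Consider the function
$$\varphi(R)=R-\sigma^2-\overline{\operatorname{tr}}[\gamma_sR\,\bar C(\bar C+\gamma_sR)^{-1}].$$
It is convex with slope at most 1. It satisfies $\varphi(0)=-\sigma^2$, $\varphi(\mathcal R(\bar C))=0$ and $\varphi(R_{\rm same})=-G$. By convexity, the chord between the last two points has slope in $[\sigma^2/\mathcal R(\bar C),1]$. Therefore
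$$\mathcal R(\bar C)-R_{\rm same}=\vartheta G,\qquad1\le\vartheta\le1+\overline{\operatorname{tr}}\,\bar C/\sigma^2.$$

The normalized traces of $C$ and $f(C)$ converge in $L^1$ to constants. So, up to errors that vanish in $L^1$ uniformly in $N$, we have $\overline{\operatorname{tr}}\,\bar C=v_t$ and
$$G=\kappa^2\big(\mathbb E[\overline{\operatorname{tr}}(C+\kappa)^{-1}\mid N]-\overline{\operatorname{tr}}(\bar C+\kappa)^{-1}\big).$$
By (10), this expression is nonnegative and has mean $\kappa^2W_{T,h}(N)$, where
$$T(x)=\kappa+\frac{\gamma_t\sigma^2}{x+\lambda^\star},\qquad h=1/T.$$
Consequently,
$$\kappa^2W_{T,h}(N)-o(1)\le\mathbb E\,\mathcal R(\bar C)-R_{\rm same}\le(1+v_t/\sigma^2)\,\kappa^2W_{T,h}(N)+o(1).\tag{12}$$

Here $h'(x)$ is a positive multiple of $(x+t)^{-2}$, with $t=\lambda^\star+\gamma_t\sigma^2/\kappa$. Taking constant $N$ in (9) and (12) shows that $R_{\rm fresh}>R_{\rm same}$. Taking the infimum over $N$ and using Lemma 9 proves part (b). It also proves $\mathsf R(\infty)=R_{\rm same}$ for every $\gamma_t$.

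If $\gamma_t<1$, then $1+v_t/\sigma^2\le(1-\gamma_t)^{-1}\le q$. Let $K_0=\kappa^2T(1)h'(1)^2\gamma_t$. By (9), (11), (12) and Lemma 9, $\mathsf R(b)-R_{\rm same}$ is within a factor $q^6$ of $K_02^{-4b}$. Likewise, $R_{\rm fresh}-R_{\rm same}$ is within a factor $q^6$ of $K_0$. This proves part (a). ∎

### C.3 Proof of Theorem 6

We use a second consequence of Lemma 1.

**Lemma 10.** *Suppose that, given $\Omega$, the pair $(\zeta,z)$ in $\mathbb R^p\times\mathbb R^p$ is Gaussian and independent of $M$. Suppose that $\mathbb E\|z\|^2=O(p)$, and that $K^{-1}I\preceq\operatorname{Cov}(z\mid\Omega)\preceq KI$ on an event $\mathcal G$ determined by $\Omega$. For every square-integrable $F(z,M)$, there is a variable $N$, independent of $(\zeta,z)$ given $\Omega$, that determines $1_{\mathcal G}$ and a matrix $\hat A$ with*
$$I(\Omega;N)\le I(\Omega;M)+O(p),\qquad\mathbb E\big[1_{\mathcal G}\|\zeta^\circ-\hat Az^\circ\|^2\big]\le\mathbb E\|\zeta-F(z,M)\|^2.$$
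*Here centering is conditional on $\Omega$.*

*Proof.* On $\mathcal G$, apply Lemma 1 given $(\Omega,M)$, with $Q=I/(2K)$ and $k=\lceil2K^2\rceil$. Let $N=(M,1_{\mathcal G},z_1',\dots,z_k')$, with $z'_j=0$ off $\mathcal G$. On $\mathcal G$, the conditional covariance of $z_j'$ lies between $I/(2K)$ and $KI$. So the divergence of its conditional law from $\mathcal N(0,I)$ is $O(p+\|\mathbb E[z\mid\Omega]\|^2)$. Taking expectations gives $I(\Omega;z'_j\mid1_{\mathcal G})=O(p)$. ∎

Assume $\lambda\ne\lambda^\star$, since otherwise there is nothing to prove. In the coordinates of Section A, we have $m=h(S)\beta_\lambda$ and $\beta_\lambda\mid X_t\sim\mathcal N(0,T(S))$, where
$$h(x)=\frac{x+\lambda}{x+\lambda^\star},\qquad T(x)=\frac{r^2x(x+\lambda^\star)}{(x+\lambda)^2}.$$
Both functions are bounded on $[0,\infty)$. Unlimited queries reveal exactly $\beta_\lambda$. The Bayes student has a coefficient vector $F(\beta_\lambda,M)$, and its risk exceeds that of $m$ by $\mathbb E\|m-F\|^2/p$.

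Apply Lemma 10 with $\Omega=X_t$, $\zeta=m$ and $z=\beta_\lambda$. Let $\mathcal G$ be the event that the spectrum of $S$ lies in $[s_-/2,2s_+]$, whose probability tends to one. The excess is at least
$$\mathbb E\big[1_{\mathcal G}\,\overline{\operatorname{tr}}\,(\hat A-h(S))T(S)(\hat A-h(S))^\top\big].$$
On $\mathcal G$, the minimizer over $\hat A(N)$ is $\mathbb E[h(S)T(S)\mid N]\,\mathbb E[T(S)\mid N]^{-1}$, which has bounded norm. Set it to zero off $\mathcal G$. We may then clip $S$ and drop the indicator at cost $o(1)$. So the excess is at least $W_{T,h}(N)-o(1)$, with $I(S;N)\le B+O(p)$.

Conversely, for any description $N$ of $S$, the minimizer $A$ in $W_{T,h}(N)$ has bounded norm and can be sent using (F1). The student $A\beta_\lambda$ has excess $W_{T,h}(N)+o(1)$.

By (9), (11) and Lemma 9, every limit point of $G^\star(B)$ is within a factor $q^2\cdot q^4\cdot q$ of $T(1)h'(1)^2\gamma_t2^{-4b}$. This is the stated expression. ∎

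## D Proofs in Section 5

### D.1 Preliminaries

Lemma 8 with $\psi(\nu)=-2\int a\,d\nu$ and $\phi_\nu(a)=a^2$ gives
$$\sup_{\substack{0\preceq A\preceq a_+I\\ I(C;A)\le B}}\mathbb E\,\overline{\operatorname{tr}}(2A-A^2C)\longrightarrow\mathsf J:=\int x^{-1}d\mu-\frac{\mathsf F(b)}{\sigma^2}.\tag{13}$$
Since $\int x^{-1}d\mu=r^{-2}+1/(\gamma_t\sigma^2)$, we have
$$j:=\mathsf J-r^{-2}=\frac{\gamma_t^{-1}-\mathsf F(b)}{\sigma^2}.$$
The choice $A=I/v_t$ shows that $j\ge1/v_t-r^{-2}>0$. We must show that $LE^\star_{p,L}$ tends to $1/j$.

### D.2 Proof of Theorem 7

*Lower bound.* Let $M_l$ be teacher $l$'s word together with the seed. Put $U_l=X_l^\top\varepsilon_l/\sigma^2$ and $\bar U_l=\mathbb E[U_l\mid\beta,M_l]$. Let $\hat\beta$ be the student's posterior mean.

The vector $\beta/r^2-\sum_lU_l$ equals $C_{\rm all}^{-1}(\beta-m_{\rm all})$, where $\mathcal N(m_{\rm all},C_{\rm all})$ is the posterior given all the data. So its inner product with $\beta-\hat\beta$ has mean $p$.

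Given $(\beta,\omega)$, the teachers are independent and each $U_l$ is centered. We may therefore replace $U_l$ by $\bar U_l$ in this inner product. Moreover, $\beta,\bar U_1,\dots,\bar U_L$ are orthogonal. Cauchy–Schwarz gives the van Trees bound
$$\frac1p\mathbb E\|\beta-\hat\beta\|^2\ge\Big(r^{-2}+\frac1p\sum_l\mathbb E\|\bar U_l\|^2\Big)^{-1}.\tag{14}$$

Fix a teacher and drop its index. Let $\zeta=\beta/r^2-U=C^{-1}(\beta-m)$ and $F=\mathbb E[\zeta\mid\beta,M]$. Then
$$p/r^2+\mathbb E\|\bar U\|^2=\mathbb E\|F\|^2=\mathbb E\operatorname{tr}C^{-1}-\mathbb E\|\zeta-F\|^2.$$
Apply Lemma 10 with $\Omega=\mathcal D_t$, $z=\beta$ and $\mathcal G=\{C^{-1}\preceq a_+I\}$. This event has probability tending to one, so $\mathbb E[1_{\mathcal G^c}\operatorname{tr}C^{-1}]=o(p)$. By (10),
$$\frac1p\mathbb E\|F\|^2\le\mathbb E[1_{\mathcal G}\overline{\operatorname{tr}}\,\bar C^{-1}]+o(1)=\mathbb E\,\overline{\operatorname{tr}}(2A-A^2C)+o(1),\qquad A=1_{\mathcal G}\bar C^{-1}.$$
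Here $0\preceq A\preceq a_+I$ and $I(C;A)\le B+O(p)$. So (13) gives $\mathbb E\|\bar U\|^2/p\le j+o(1)$. By (14),
$$\liminf_{p\to\infty}LE^\star_{p,L}\ge\frac{L}{r^{-2}+Lj}.$$

*Upper bound.* Take a channel that attains (13) up to $o(1)$, with information at most $B-p^{3/2}$. Make it equivariant as in Section B.5. Using independent seeds, each teacher sends its matrix $A_l$, generated without its labels, and its ridge vector $m_l$. Rounding $m_l$ as in Theorem 2(b), with $\delta=1/p$, has an $o(1)$ effect on the estimator below.

By equivariance, $\mathbb EA=aI$ and $\mathbb E[AC]=uI$ for some scalars $a,u$. Put
$$a'=a-u/r^2,\qquad \psi_l=A_l(m_l-\beta)+u\beta/r^2.$$
Since $\mathbb E[m\mid X_t,\beta]=(I-C/r^2)\beta$, we have $\mathbb E[A_lm_l\mid\beta]=a'\beta$ and $\mathbb E[\psi_l\mid\beta]=0$. Also,
$$w':=\mathbb E\|\psi_l\|^2/p=\mathbb E\,\overline{\operatorname{tr}}(A^2C)-u^2/r^2.$$
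Consequently,
$$2a'-w'=\mathbb E\,\overline{\operatorname{tr}}(2A-A^2C)-r^{-2}+(1-u)^2/r^2\ge j-o(1).$$
In particular, $a'$ is bounded away from zero, and $w'/a'^2\le1/(2a'-w')\le1/j+o(1)$.

Let $\bar A$ and $\bar\psi$ denote averages over the teachers. The student computes
$$\beta^{(0)}=\frac1{La'}\sum_lA_lm_l,\qquad\hat\beta=\beta^{(0)}-\frac{(\bar A-aI)\beta^{(0)}}{a'}.$$
Then
$$a'(\hat\beta-\beta)=\bar\psi-(\bar A-aI)(\beta^{(0)}-\beta).$$
The first term has mean squared norm $pw'/L$. The second is a product of two averages of terms that are centered and independent across teachers, given $\beta$. When its mean squared norm is expanded, every term in which some teacher appears exactly once vanishes. The remaining $O(L^2)$ terms are each $O(p/L^4)$. Hence
$$\limsup_{p\to\infty}LE^\star_{p,L}\le1/j+O(L^{-1/2}).$$
Together with the lower bound, this proves the limit.

*Explicit bounds.* By (13), $\mathsf F(b)/\sigma^2$ is the limiting infimum of $\mathbb E\,\overline{\operatorname{tr}}[(A-C^{-1})C(A-C^{-1})]$. Since $A$ is bounded, clipping $S$ changes this by $o(1)$. After clipping, the minimizer in (10) automatically satisfies $0\preceq A\preceq a_+I$. So (9) applies with $T(x)=\gamma_t\sigma^2/(x+\lambda^\star)$ and $h=1/T$, for which $h'=1/(\gamma_t\sigma^2)$. Lemma 9 then gives both inequalities. ∎
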